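# THE RATE OF THE SULSET ON RANDOMLY PERTURBED CONVEX PROGRAMS AND THE DETECTION OF A SIGNAL IN GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract :** We ask how many subproblems the generalized Successive Unconstrained Least-Squares Estimation Technique (SULSET) needs on a convex program whose right-hand side is perturbed by Gaussian noise, and how this number depends on the norm that measures the constraint violation. We treat the Morrison-parameter sequence with exact minimizations, and we measure progress within a fixed range of objective values. For every norm, every constraint cone and every sequence of weights, we give matching upper and lower bounds in terms of one number: the largest dual norm of a random signal in the dual cone that can be hidden in Gaussian noise. The main step shows that this number equals, up to absolute constants, the maximal Gaussian perimeter, in the given norm, of convex polyhedra with normals in that cone. This extends the theorem of Ball and Nazarov from Euclidean norms to all norms.

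## 1. Introduction

Consider the convex programming problem

$$(\mathrm A_q)\qquad \text{minimize } f(x)\quad\text{subject to } q-g(x)\in Q,\quad x\in E^n ,$$

where $Q\subset E^m$ is a closed convex cone. The nonnegative orthant gives the inequalities $g_i(x)\le q_i$, and $Q=\{0\}$ gives equations.

Morrison [10] replaced a constrained problem by successive least-squares problems, each of which raises a lower bound $X_k$ for the minimum value. Okamoto and Ong [13] named this class of methods the SULSET. They accelerated it by growing weights $t_k$, and they generalized it to arbitrary exponents and penalty terms. We study the following case of their scheme:

$$S(x,X,t)=|f(x)-X|^\alpha+t\,\omega_q(x)^\alpha,\qquad X_{k+1}=X_k+\Big[\inf_x S(x,X_k,t_k)\Big]^{1/\alpha}. \tag{1.1}$$

Here $1<\alpha<\infty$, and $\omega_q(x)$ is the distance from $q-g(x)$ to $Q$ in a norm $\|\cdot\|$.

The rates in [13] are local, concern the least-squares case, and contain constants that depend on the problem. For the generalized scheme only convergence is proved there, and the authors remark that the rate depends on the type of penalty. We ask what this dependence is. For a fixed $q$ there is no uniform answer, because the multipliers can be arbitrarily large. We therefore keep $f$ and $g$ arbitrary and draw $q$ from $N(\bar q,\sigma^2I)$.

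The answer is a quantity from statistics. Call a random vector hidden if, after standard Gaussian noise is added to it, its law is within total variation distance $1/2$ of the noise alone. Let $d$ be the supremum of the dual norms of hidden vectors that have constant dual norm and lie in the dual cone of $Q$. If progress is measured over a range of objective values of length $R$, then the worst convex program behaves as if its multiplier had dual norm of order $dR/\sigma$ (Theorem 5.1). The constants in this comparison are absolute.

For example, take $m$ inequalities and the $\ell_p$ norm, and fix $t$, $R/\sigma$ and a small failure probability. For large $m$, the worst-case number of subproblems for relative accuracy $\varepsilon\le1/8$ has the order

$$m^{1/4}\ln\frac1\varepsilon\quad(p=2),\qquad m^{(p-1)/(2p)}\ln\frac1\varepsilon\quad(1<p<\infty),\qquad \sqrt{\ln m}\,\ln\frac1\varepsilon\quad(p=1).$$

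The closest earlier work concerns the Gaussian perimeter of convex sets. Ball [2] bounded the Euclidean perimeter by $4m^{1/4}$. Nazarov [12] showed that this order is attained, and he found the order for every covariance matrix, that is, for every ellipsoidal norm. Better constants and other proofs are in [16], [11] and [19]. Dunagan, Spielman and Teng [4] applied Ball's theorem to the condition numbers of perturbed linear programs, and [5] studies exact regularization of linear programs in the average case. That the dual norm of a multiplier is the threshold for an exact penalty is classical [6].

On the other hand, detection radii have a large literature of their own; see [7], [18] and, for general sets of directions, [1]. The Euclidean detection radius is also of order $m^{1/4}$. We show that the maximal perimeter and the detection radius have the same order for every norm and every cone (Theorem 3.1). To our knowledge this equivalence is new. For the $\ell_p$ norms with $p<2$, it improves by a power of $m$ the bound $m^{1/4}$ that comparison with the Euclidean norm gives.

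Section 2 gives the definitions, section 3 proves the perimeter theorem, section 4 evaluates $d$ in examples, section 5 derives the rate of convergence, and section 6 gives a form of the result in which no norm appears.

## 2. The Perturbed Problem and the Detection Radius

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_*$ for the dual of $\|\cdot\|$. We assume $Q\ne E^m$, so that the dual cone

$$Q^*=\{w:\langle w,y\rangle\ge0\text{ for all }y\in Q\}$$

is not $\{0\}$. The standard Gaussian measure on $E^m$ is $\gamma$, and $\varphi_{\tau,y}$ is the density of $N(y,\tau I)$.

**ASSUMPTION 2.1 ( Convexity Condition )** The function $f:E^n\to E^1$ is convex, and $g:E^n\to E^m$ is such that $\langle w,g(\cdot)\rangle$ is convex for every $w\in Q^*$.

No smoothness or constraint qualification is assumed. The optimal value $v(q)\in[-\infty,+\infty]$ of $(\mathrm A_q)$ is a convex function of $q$, and $v(q+y)\le v(q)$ for $y\in Q$.

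The sequence (1.1) is nondecreasing. If $X_k\le v(q)$, then $X_{k+1}\le v(q)$, as one sees by inserting feasible points into $S$ ([10], [13]). We fix $X_0$ and $R>0$ before $q$ is drawn, and we define the error by

$$e_k=\big(\min\{v(q),X_0+R\}-X_k\big)_+ . \tag{2.1}$$

If $X_0\le v(q)\le X_0+R$, this is the ordinary error $v(q)-X_k$. If the problem is infeasible or its value exceeds $X_0+R$, it is the distance that the lower bound still has to travel to reach $X_0+R$.

For a probability measure $\pi$ on $E^m$, the density of $\pi*\gamma$ with respect to $\gamma$ is the finite convex function

$$Z_\pi(z)=\int e^{\langle w,z\rangle-|w|^2/2}\,d\pi(w).$$

The total variation distance between $\gamma$ and $\pi*\gamma$ is $\int(1-Z_\pi)_+\,d\gamma$.

**DEFINITION 2.1** The measure $\pi$ is *hidden* if this distance is at most $1/2$. The *detection radius* $d$ is the supremum of the numbers $r$ for which the set $\{w\in Q^*:\|w\|_*=r\}$ carries a hidden measure with finite support.

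A point mass at a short vector is hidden, while a fixed large ball distinguishes all sufficiently long vectors from zero. Hence $0<d<\infty$.

Let $D$ be a compact convex set with $\gamma(D)>1/2$. By Prékopa's theorem [15], a convolution of log-concave functions is log-concave, so $w\mapsto\gamma(D-w)$ is log-concave. Therefore

$$\{w:\gamma(D-w)\ge\tfrac34\gamma(D)\}$$

is a compact convex neighbourhood of $0$. We denote its Minkowski functional by $N_D$. It need not be symmetric.

The next lemma uses the convexity of optimal acceptance regions, an observation that goes back to Birnbaum [3].

**LEMMA 2.1** If $\pi$ is not hidden, then there is a compact convex set $D$ with $\gamma(D)>1/2$ and $\int N_D\,d\pi\ge1/3$.

Proof. Intersect the convex set $\{Z_\pi\le1\}$ with a large closed ball. This gives a compact convex set $D$ with

$$\gamma(D)-\int\gamma(D-w)\,d\pi(w)>\tfrac12 .$$

Thus $\gamma(D)>1/2$, and the integral is less than $\gamma(D)/2$. By Markov's inequality, $\gamma(D-w)\le\frac34\gamma(D)$ with $\pi$-probability at least $1/3$. By log-concavity, $N_D(w)<1$ implies $\gamma(D-w)>\frac34\gamma(D)$. Hence $N_D\ge1$ with probability at least $1/3$. Q.E.D.

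## 3. The Gaussian Perimeter in an Arbitrary Norm

By a polyhedron we mean a convex polyhedron $K\neq E^m$ with nonempty interior. Its facets are $K_j$ and their outer unit normals are $\nu_j$. We put

$$\mu_j(\tau,y)=\int_{K_j}\varphi_{\tau,y}\,dS,\qquad P(K)=\sum_j\|\nu_j\|_*\,\mu_j(1,0).$$

Thus $P(K)$ is the Gaussian perimeter of $K$ measured in the norm $\|\cdot\|$. Let $\Gamma$ be the supremum of $P(K)$ over the polyhedra whose normals $\nu_j$ all lie in $Q^*$.

Three lemmas are needed to compare $\Gamma$ with $d$. The first is the main one.

**LEMMA 3.1** If $D$ is compact and convex with $\gamma(D)>1/2$, then for every polyhedron $K$,

$$\sum_jN_D(\nu_j)\,\mu_j(1,0)\le2640 .$$

We let the mean and the variance of the Gaussian measure vary, and we let the functional $N_D$ vary with them. The sum then satisfies a heat inequality with a quadratic term, which forces a universal bound. Step 3 adapts Nazarov's integration along outer normals [12], and Step 4 is a barrier argument in the manner of Keller [8] and Osserman [14].

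Proof. *Step 1: the moving functional.* Let $\mathcal L=\frac12\Delta_y-\partial_\tau$ and

$$u(\tau,y)=\frac1{\gamma(D)}\int_D\varphi_{\tau,y}(x)\,dx .$$

The function $u$ is positive, smooth and log-concave in $y$. It satisfies $\mathcal Lu=0$ and $u(1,0)=1$.

Let $\zeta$ be a standard normal variable. Both $\zeta$ and $\zeta^2-1$ have mean zero, and their positive parts have means less than $1/2$. Differentiation under the integral sign therefore gives, for $\tau\ge1/2$ and every unit vector $e$,

$$|\partial_eu|\le2\tau^{-1/2}\,\mathbb E\,\zeta_+\le2,\qquad|\partial_e^2u|\le2\tau^{-1}\,\mathbb E(\zeta^2-1)_+\le2 . \tag{3.1}$$

Suppose that $u(\tau,y)>3/4$. For each $j$ there is a unique $h_j=h_j(\tau,y)>0$ such that

$$u(\tau,z_j)=\tfrac34,\qquad z_j=y+h_j\nu_j . \tag{3.2}$$

The concavity of $\ln u$ gives

$$\kappa_j:=\langle\nabla u(\tau,z_j),\,y-z_j\rangle\ \ge\ \tfrac34\ln\big(\tfrac43u(\tau,y)\big)>0 .$$

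Hence $h_j$ is smooth, by the implicit function theorem. Put

$$N_j=1/h_j,\qquad b_j=-\nabla u(\tau,z_j)/\kappa_j,\qquad V(\tau,y)=\sum_jN_j\,\mu_j .$$

Since $N_j(1,0)=N_D(\nu_j)$, we have to bound $V(1,0)$.

The vector $b_j$ is an outer normal at $z_j$ to the convex set $\{u(\tau,\cdot)\ge3/4\}$, and this set contains every $z_i$. Thus $\langle b_j,z_i-y\rangle\le\langle b_j,z_j-y\rangle=1$, that is,

$$\langle b_j,\nu_j\rangle=N_j,\qquad\langle b_j,\nu_i\rangle\le N_i . \tag{3.3}$$

From now on we work on the compact set

$$G'=\{(\tau,y):\tfrac12\le\tau\le1,\ u(\tau,y)\ge\tfrac78\}.$$

There $\kappa_j\ge\frac34\ln\frac76>\frac1{10}$, and so $|b_j|\le20$.

*Step 2: the derivatives of $N_j$.* We omit the index $j$, and we evaluate the derivatives of $u$ at $(\tau,z)$. Note that $\langle\nabla u,\nu\rangle=-\kappa/h$. Differentiating (3.2) in $y$ gives $\nabla h=-hb$, and hence

$$\nabla N=N\,b . \tag{3.4}$$

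At the point under consideration, choose orthonormal coordinates with $e_1=b/|b|$. Then $\partial z/\partial y_i=e_i$ for $i\ge2$, and the vector $\xi=\partial z/\partial y_1$ is orthogonal to $\nabla u$. Applying $\Delta_y$ and $\partial_\tau$ to (3.2), we get

$$\frac\kappa h\,\Delta h=\xi^T\nabla^2u\,\xi+\sum_{i\ge2}u_{ii},\qquad\frac\kappa h\,\partial_\tau h=\frac12\sum_{i\ge1}u_{ii}.$$

In $\mathcal Lh$ the terms with $i\ge2$ cancel, and this is why the dimension does not appear in the result. Since $u$ is log-concave and $\xi\perp\nabla u$, we also have $\xi^T\nabla^2u\,\xi\le0$. By (3.1),

$$\frac{\mathcal Lh}h=\frac{\xi^T\nabla^2u\,\xi-u_{11}}{2\kappa}\le10,\qquad\text{so that}\qquad\mathcal LN=N\Big(|b|^2-\frac{\mathcal Lh}h\Big)\ge-10N .$$

Moreover $\mathcal L\mu_j=0$ and $\nabla_y\varphi_{\tau,y}(x)=\tau^{-1}(x-y)\varphi_{\tau,y}(x)$. The product rule and (3.4) now give

$$\mathcal LV\ge I-10V,\qquad I=\sum_jN_j\int_{K_j}a_j\,\varphi_{\tau,y}\,dS,\qquad a_j(x)=\frac{\langle b_j,x-y\rangle}\tau . \tag{3.5}$$

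*Step 3: a lower bound for $I$.* Fix $(\tau,y)\in G'$. Consider the prisms formed by the points $x+sb_j$, where $s>0$ and $x$ is in the relative interior of $K_j$.

These prisms are pairwise disjoint. Indeed, suppose that $x+sb_i=x'+s'b_j$ with $i\ne j$. Since $\langle\nu_i,x-x'\rangle>0$, (3.3) gives

$$sN_i<s'\langle\nu_i,b_j\rangle\le s'N_i .$$

Thus $s<s'$. By symmetry $s'<s$, which is a contradiction.

The map $(x,s)\mapsto x+sb_j$ has Jacobian $\langle b_j,\nu_j\rangle=N_j$. Since $|b_j|^2/\tau\le30^2$,

$$\varphi_{\tau,y}(x+sb_j)\ge\varphi_{\tau,y}(x)\,e^{-sa_j(x)-(30s)^2/2}.$$

Let $M(a)=\int_0^\infty e^{-as-(30s)^2/2}\,ds$, which is a convex decreasing function. The prisms have total probability at most one, so Jensen's inequality gives

$$1\ge\sum_jN_j\int_{K_j}M(a_j)\,\varphi_{\tau,y}\,dS\ge V\,M(I/V).$$

The standard bound for Mills' ratio, $\int_0^\infty e^{-as-s^2/2}ds\ge1/(a+1)$ for $a\ge0$, yields $M(a)\ge1/(a_++30)$ for all real $a$. Hence $V\le(I/V)_++30$. If $V>30$, this means that $I\ge V^2-30V$. By (3.5),

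$$\mathcal LV\ge V^2-40V\ge\tfrac12V^2\qquad\text{at every point of $G'$ where }V\ge80 . \tag{3.6}$$

*Step 4: the barrier.* On $G=\{(\tau,y):\frac12<\tau\le1,\ u(\tau,y)>\frac78\}$ define

$$B(\tau,y)=\frac{40}{(u(\tau,y)-\frac78)^2}+\frac{40}{\tau-\frac12}\ \ge\ 80 .$$

By $\mathcal Lu=0$ and (3.1),

$$\mathcal LB=\frac{120\,|\nabla u|^2}{(u-\frac78)^4}+\frac{40}{(\tau-\frac12)^2}\le\tfrac12B^2 .$$

Suppose that $V>B$ somewhere in $G$. The function $V$ is bounded on $G'$, and $B$ tends to infinity as one approaches $G'\setminus G$. Hence $V-B$ attains a positive maximum at a point of $G$. At that point $\Delta(V-B)\le0$ and $\partial_\tau(V-B)\ge0$; the latter holds also if $\tau=1$. Thus $\mathcal LV\le\mathcal LB$ there. But (3.6) gives

$$\mathcal LV\ge\tfrac12V^2>\tfrac12B^2\ge\mathcal LB,$$

a contradiction. Therefore $V(1,0)\le B(1,0)=2640$. Q.E.D.

The second lemma passes from polyhedra to functions.

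**LEMMA 3.2** Suppose that

(a) $\psi\ge0$ is continuous and positively homogeneous of degree one,

(b) $\sum_j\psi(\nu_j)\mu_j(1,0)\le C$ for every polyhedron with normals in $Q^*$, and

(c) $F:E^m\to(-\infty,+\infty]$ is convex, and $F(z-y)\le F(z)$ for $y\in Q$.

Then for all real $a<b$,

$$\int_{\{a<F<b\}}\psi(\nabla F)\,d\gamma\le C\,(b-a).$$

Proof. By (c), every subgradient of $F$ lies in $Q^*$. First let $F$ be a nonconstant maximum of finitely many affine functions with slopes in $Q^*$. For $s>\inf F$, the set $\{F\le s\}$ is a polyhedron with normals in $Q^*$. The coarea formula and (b) give the assertion.

In general, the boundary of the convex set $\{F<\infty\}$ is a null set, so only its interior matters. Take supporting affine functions of $F$ at a dense sequence of interior points, and let $F_i$ be the maximum of the first $i$ of them. On the interior, $F_i\to F$ everywhere and $\nabla F_i\to\nabla F$ almost everywhere ([17], Theorem 24.5). Fatou's lemma completes the proof. Q.E.D.

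The third lemma turns any hidden measure into a convex function. It generalizes Nazarov's random polyhedra [12]. The intercepts are chosen by a race of exponential variables, a device familiar from information theory [9].

**LEMMA 3.3** Let $\pi$ be a hidden measure with support $\{w_1,\dots,w_J\}$. Then there are affine functions $A_j$ with gradients $w_j$ such that the set

$$T=\{z:\ \text{for some }j,\quad1<A_j(z)<2\ \text{ and }\ A_i(z)\le0\text{ for all }i\ne j\}$$

satisfies $\gamma(T)\ge1/2000$.

Proof. Write $Z=Z_\pi=\sum_jZ_j$, where $Z_j(z)=\pi(\{w_j\})\,e^{\langle w_j,z\rangle-|w_j|^2/2}$. Since $\int\min(Z,1)\,d\gamma\ge1/2$, we have $\gamma\{Z\ge1/4\}\ge1/3$. Since $\int Z\,d\gamma=1$, we have $\gamma\{Z>6\}\le1/6$. So $1/4\le Z\le6$ on a set of measure at least $1/6$, and

$$\int Ze^{-Z}\,d\gamma\ge\tfrac16\cdot6e^{-6}=e^{-6}.$$

Let $Y_j$ be independent exponential variables of mean one, and put $A_j(z)=\ln(Z_j(z)/Y_j)$. For fixed $z$ we have $\Pr\{A_j(z)\le s\}=\exp(-Z_je^{-s})$. By the mean value theorem,

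$$\Pr\{z\in T\}=\sum_j\big(e^{-Z_j/e^2}-e^{-Z_j/e}\big)\,e^{-(Z-Z_j)}\ge(e^{-1}-e^{-2})\,Ze^{-Z}.$$

By Fubini's theorem, the mean of $\gamma(T)$ is at least $(e^{-1}-e^{-2})e^{-6}>1/2000$. Some choice of the $Y_j$ therefore has the required property. Q.E.D.

**THEOREM 3.1 ( Perimeter Theorem )** For every $m$, every norm on $E^m$ and every closed convex cone $Q\ne E^m$,

(i) $d/2000\le\Gamma\le8000\,d$, and

(ii) if $K$ is a nonempty closed convex set with $K-Q\subset K$, then for all $\varepsilon>0$,

$$\gamma\{z:0<\operatorname{dist}_{\|\cdot\|}(z,K)<\varepsilon\}\le8000\,d\,\varepsilon .$$

For $Q=\{0\}$, the conditions on the normals and on $K-Q$ impose no restriction.

Proof. Let $K$ be a polyhedron with normals in $Q^*$, and let $r>d$. Let $\pi$ give the mass $\|\nu_j\|_*\mu_j(1,0)/P(K)$ to the point $r\nu_j/\|\nu_j\|_*$. By the definition of $d$, this measure is not hidden. Lemmas 2.1 and 3.1 give

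$$\frac13\le\int N_D\,d\pi=\frac r{P(K)}\sum_jN_D(\nu_j)\,\mu_j(1,0)\le\frac{2640\,r}{P(K)} .$$

Letting $r$ decrease to $d$, we obtain $\Gamma\le7920\,d$.

Conversely, let $\pi$ be hidden and finitely supported on $\{w\in Q^*:\|w\|_*=r\}$. Take the functions of Lemma 3.3, and put $F=\max_jA_j$. On $T$ we have $1<F<2$ and $\|\nabla F\|_*=r$. Lemma 3.2 with $\psi=\|\cdot\|_*$ gives $r/2000\le\Gamma$. This proves (i).

For (ii), apply Lemma 3.2 to the distance from $K$. Its gradient has dual norm one almost everywhere outside $K$. Q.E.D.

## 4. Examples

Let $1/p+1/p'=1$. In the last column of Table 4.1, $E^m$ is the space of symmetric $l\times l$ matrices with the trace inner product, $Q$ is the positive semidefinite cone, and the norm is the $\ell_p$ norm of the eigenvalues.

**Table 4.1** THE ORDER OF $d$ FOR THE $\ell_p$ PENALTY

| | $m$ equations | $m$ inequalities | one $l\times l$ matrix inequality |
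|---|---|---|---|
| $p=1$ | $\sqrt{\ln(1+m)}$ | $\sqrt{\ln(1+m)}$ | $\sqrt l$ |
| $1<p\le2$ | $m^{1/(2p')}$ | $m^{1/(2p')}$ | $\sqrt l$ |
| $2\le p\le\infty$ | $m^{1/p'-1/4}$ | $m^{1/(2p')}$ | $\sqrt l$ |

**THEOREM 4.1** The numbers $d$ and $\Gamma$ have the orders shown in Table 4.1, with constants that depend only on $p$.

The first column contains the classical detection rates (see [7]), and the tests and measures below are standard in that subject. We include the calculation for completeness.

Proof. By Theorem 3.1 it suffices to consider $d$. Put $s=p'$.

*Lower bounds.* If $w$ and $w'$ are independent with law $\pi$, then $\int Z_\pi^2\,d\gamma=\mathbb E\,e^{\langle w,w'\rangle}$. By the Cauchy–Schwarz inequality, $\pi$ is hidden if this moment is at most $2$. We use four measures.

(a) Give one uniformly chosen coordinate the value $\sqrt{\ln(1+m)}$, and let the others be zero. The moment equals $2$.

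(b) Take $k=\lfloor\sqrt m\rfloor$ disjoint blocks of $k$ coordinates. Give one uniformly chosen coordinate of each block the value $1/2$, and let all others be zero. Then $\|w\|_s=k^{1/s}/2$, and the moment is $(1+(e^{1/4}-1)/k)^k<2$.

(c) For equations, take independent symmetric coordinates $\pm m^{-1/4}$. Then $\|w\|_s=m^{1/s-1/4}$, and the moment is $\cosh^m(m^{-1/2})\le e^{1/2}$.

(d) For matrices, take $w=\xi\xi^T/(2\sqrt l)$ with $\xi$ uniform on $\{\pm1\}^l$. Its dual norm is $\sqrt l/2$ for every $p$. With $\zeta$ standard normal, the moment is $\mathbb E\cosh^l(\zeta/\sqrt{2l})\le\mathbb E\,e^{\zeta^2/4}=\sqrt2$.

*Upper bounds.* Let $Y$ be a statistic, and let $\Delta(w)$ be its mean under $N(w,I)$ minus its mean under $\gamma$. Suppose that for some $\Delta_0>0$ and all $w\in Q^*$ with $\|w\|_*=r$,

$$\Delta(w)\ge\Delta_0,\qquad\operatorname{Var}_0Y\le\Delta_0^2/20,\qquad\operatorname{Var}_wY\le\Delta(w)^2/20 .$$

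By Chebyshev's inequality, the test $Y-\mathbb E_0Y>\Delta_0/2$ has both error probabilities at most $1/5$. Hence no measure on these $w$ is hidden. In each of the following cases, the conditions hold as soon as $r$ exceeds a sufficiently large multiple of the entry in the table.

For $2\le s<\infty$, take $Y=\sum|z_i|^s$. The inequality $\frac12(|a+b|^s+|a-b|^s)\ge|a|^s+|b|^s$ gives $\Delta(w)\ge r^s$. The Gaussian Poincaré inequality $\operatorname{Var}Y\le\mathbb E|\nabla Y|^2$ bounds both variances by $C_s(m+r^{2s-2})$.

For $s\le2$ and equations, take $Y=|z|^2$. Then $\Delta(w)=|w|^2\ge m^{1-2/s}r^2$ and $\operatorname{Var}_wY=2m+4\Delta(w)$.

For $s\le2$ and inequalities, take $Y=\sum(z_i+z_i^2)$. Since $w\ge0$, we have $\Delta(w)=\sum(w_i+w_i^2)\ge r^s$. Also $\operatorname{Var}_wY=3m+4\Delta(w)$.

For matrices, take $Y=\operatorname{tr}z$. Then $\Delta(w)=\operatorname{tr}w\ge r$, and the variance is $l$.

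There remains the case $s=\infty$ in the first two columns. The test $\max_i|z_i|>r/2$ has both error probabilities at most $2me^{-r^2/8}$, which gives the bound. Q.E.D.

## 5. The Rate of Convergence

Let $\beta=\alpha/(\alpha-1)$, and put

$$\rho(s)=1-(1+s^\beta)^{-1/\beta},\qquad H=\frac{dR}\sigma .$$

The function $\rho$ increases from $0$ to $1$ on $[0,\infty)$.

**THEOREM 5.1 ( Global Rate of the Generalized Morrison-Parameter Sequence )** Fix the norm, the cone $Q$, the exponent $1<\alpha<\infty$ and the numbers $X_0$ and $R>0$. Let $q$ have the law $N(\bar q,\sigma^2I)$, and let $e_k$ be defined by (1.1) and (2.1).

(i) For every problem satisfying Assumption 2.1 and every $0<\delta<1$, the following holds with probability at least $1-\delta$. For all sequences of positive weights and all $k$,

$$e_{k+1}\le\rho\Big(\frac{8000\,H}{\delta\,t_k^{1/\alpha}}\Big)\,e_k .$$

(ii) There is a problem with $n=m$, $g(x)=x$ and a convex piecewise linear $f\ge X_0$ for which the following holds with probability at least $1/2000$. We have $X_0<v(q)<X_0+R$, and for all sequences of positive weights and all $k$,

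$$e_k\ge\frac R4\prod_{i<k}\rho\Big(\frac H{4\,t_i^{1/\alpha}}\Big).$$

The two events do not depend on the weights, which may therefore be chosen adaptively.

Proof. (i) Put $L=8000H/\delta$, $v_0=\max(v,X_0)$ and

$$v_L(q)=\inf_{q'}\ \big\{v_0(q')+L\|q'-q\|\big\}.$$

The function $v_L$ is finite, convex, $L$-Lipschitz and nonincreasing along $Q$, and $X_0\le v_L\le v_0$. Let

$$W=\big\{q:\ v_L(q)<\min\{v_0(q),X_0+R\}\big\}.$$

We claim that $\|\nabla v_L\|_*=L$ almost everywhere on $W$. Suppose that $v_L$ is differentiable at $q\in W$ and that $\|\nabla v_L(q)\|_*=L'<L$. By convexity,

$$v_0(q')+L\|q'-q\|\ge v_L(q)+(L-L')\|q'-q\| .$$

Hence every minimizing sequence in the definition of $v_L(q)$ tends to $q$. As $v_L(q)<v_0(q)$, the function $v_0$ is not lower semicontinuous at $q$. This can happen only on the boundary of the convex set $\{v_0<\infty\}$, which is a null set. The claim follows.

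A point where $v_L=X_0$ is a minimum point of $v_L$, so the claim also shows that $X_0<v_L<X_0+R$ almost everywhere on $W$. Apply Lemma 3.2 to $F(z)=v_L(\bar q-\sigma z)$. By Theorem 3.1,

$$\sigma L\,\Pr\{q\in W\}\le\Gamma R\le8000\,dR,\qquad\text{that is,}\qquad\Pr\{q\in W\}\le\delta .$$

Now let $q\notin W$. For every $x$ there is a $q'$ with $\|q'-q\|=\omega_q(x)$ and $q'-g(x)\in Q$. Then $v(q')\le f(x)$, and so

$$\min\{v(q),X_0+R\}\le v_L(q)\le\max\{f(x),X_0\}+L\,\omega_q(x). \tag{5.1}$$

Since $X_k\ge X_0$, (5.1) and Hölder's inequality give

$$e_k\le|f(x)-X_k|+L\,\omega_q(x)\le S(x,X_k,t_k)^{1/\alpha}\,\big(1+(Lt_k^{-1/\alpha})^\beta\big)^{1/\beta}.$$

Taking the infimum over $x$, we obtain $X_{k+1}-X_k\ge\big(1-\rho(Lt_k^{-1/\alpha})\big)e_k$. This proves (i).

(ii) Take a hidden measure with finite support on $\{w\in Q^*:\|w\|_*=r\}$, where $r>d/2$. Let $A_j$ and $T$ be given by Lemma 3.3. Put $z(x)=(\bar q-x)/\sigma$, $g(x)=x$ and

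$$f(x)=X_0+\frac R2\max\big\{0,A_1(z(x)),\dots,A_J(z(x))\big\}. \tag{5.2}$$

Since $w_j\in Q^*$, the condition $q-x\in Q$ implies $f(x)\ge f(q)$. Hence $v=f$.

With probability at least $1/2000$ we have $z(q)\in T$. Assume this, and let $j$ be the index in the definition of $T$. Then $X_0+R/2<v(q)<X_0+R$.

Choose $y$ with $\|y\|=1/r$ and $\langle w_j,y\rangle=1$. Then $|\langle w_i,y\rangle|\le1$ for all $i$. Consequently $A_j$ attains the maximum in (5.2) at $x=q+\sigma sy$ for all $0\le s\le1/2$. Put $\Lambda=rR/(2\sigma)\ge H/4$. We have found, for every $\eta\in[0,R/4]$, a point $x$ with

$$f(x)=v(q)-\eta,\qquad\omega_q(x)\le\|q-x\|=\eta/\Lambda .$$

Let $0\le e\le R/4$. The case of equality in Hölder's inequality gives

$$\inf_xS(x,v(q)-e,t)^{1/\alpha}\le\min_{0\le\eta\le e}\big[(e-\eta)^\alpha+t(\eta/\Lambda)^\alpha\big]^{1/\alpha}=\big(1-\rho(\Lambda t^{-1/\alpha})\big)\,e .$$

By Minkowski's inequality, $S^{1/\alpha}$ is $1$-Lipschitz in $X$. For $e>R/4$, the left side is therefore at most $e-\rho(\Lambda t^{-1/\alpha})R/4$. In both cases,

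$$e_{k+1}\ge\rho(\Lambda t_k^{-1/\alpha})\,\min\{e_k,R/4\}.$$

Since $e_0>R/4$, induction on $k$ proves (ii). Q.E.D.

The next theorem counts the subproblems for the ordinary and the accelerated weights of [13].

**THEOREM 5.2 ( The Number of Subproblems )** Under the conditions of Theorem 5.1, let $0<\varepsilon\le1/8$, and let $k(\varepsilon)$ be the first $k$ with $e_k\le\varepsilon R$. The upper bounds below hold on the event of Theorem 5.1 (i). The lower bounds hold for the problem and on the event of Theorem 5.1 (ii).

(i) If $t_k=t$ for all $k$ and $Ht^{-1/\alpha}\ge8$, the upper and lower bounds for $k(\varepsilon)$ are, respectively,

$$\Big\lceil\Big(1+\frac{8000\,H}{\delta\,t^{1/\alpha}}\Big)\ln\frac1\varepsilon\Big\rceil\qquad\text{and}\qquad\frac H{8\,t^{1/\alpha}}\,\ln\frac1{4\varepsilon}.$$

(ii) If $t_k=c^k$ with $c>1$, and $H\ge1$, then both bounds have the form

$$\alpha\log_cH+\sqrt{2(\alpha-1)\log_c(1/\varepsilon)}+O(1),$$

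where the last term is bounded in terms of $\alpha$, $c$ and $\delta$ only.

Proof. We have $1/(1+s)\le1-\rho(s)\le1/s$. Hence $\rho(s)\le e^{-1/(1+s)}$ for all $s>0$, and $\rho(s)\ge e^{-2/s}$ for $s\ge2$. This proves (i).

For (ii), put $k_0=\lceil\alpha\log_cH\rceil$. In both parts of Theorem 5.1, the argument of $\rho$ at step $k$ lies between two constant multiples of $c^{(k_0-k)/\alpha}$. Since $1-\rho(s)\le1/s$, the product of the factors with $k<k_0-C$ exceeds $1/2$ for a suitable constant $C$. The product of all the factors with $k<k_0$ therefore lies between a positive constant and $1$.

For bounded $s$, the function $\rho(s)$ has the order $s^\beta$, and $\beta/\alpha=1/(\alpha-1)$. So the logarithm to the base $c$ of the product of the next $i$ factors is

$$-\frac{i^2}{2(\alpha-1)}+O(i).$$

Solving for $i$ proves (ii). Q.E.D.

Theorems 4.1 and 5.2 (i) give the orders stated in section 1.

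## 6. The Generalization

Lemma 3.1 does not mention the norm, and it yields a statement about the whole distribution of the multiplier. At almost every $q$ with $X_0<v(q)<X_0+R$, the function $v$ is differentiable, and $\lambda(q)=-\nabla v(q)$ is the unique Lagrange multiplier of $(\mathrm A_q)$. Put $\lambda(q)=0$ at all other $q$.

**THEOREM 6.1 ( The Multiplier is a Hidden Signal )** If Assumption 2.1 holds and $q$ has the law $N(\bar q,\sigma^2I)$, then the law $\pi$ of

$$\frac{\sigma\,\lambda(q)}{8000\,R}$$

is hidden.

Proof. Suppose that it is not, and take $D$ from Lemma 2.1. Apply Lemma 3.2 with $\psi=N_D$ and $F(z)=\max\{v(\bar q-\sigma z),X_0\}$. By Lemma 3.1 we may take $C=2640$. We obtain $\mathbb E\,N_D(\sigma\lambda(q))\le2640R$, and hence

$$\int N_D\,d\pi\le\frac{2640}{8000}<\frac13 .$$

This contradicts the choice of $D$. Q.E.D.

In the other direction, Lemma 3.3 and the construction (5.2) apply to every finitely supported hidden measure on $Q^*$. They give a convex program for which $2\sigma\lambda(q)/R$ lies in the support of that measure with probability at least $1/2000$.

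## 7. Conclusions

On convex programs with a Gaussian right-hand side, the penalty norm and the constraint cone enter the worst-case rate of the generalized Morrison-parameter sequence, up to absolute constants, only through the detection radius $d$. The weight has to reach the order $(dR/\sigma)^\alpha$ before the convergence becomes fast. For least squares with $m$ equations or inequalities, this order is $\sqrt m\,(R/\sigma)^2$. With a constant weight below it, the number of subproblems is proportional to $d$. The acceleration of Okamoto and Ong reduces this factor to the additive term $\alpha\log_cd$.

Our bounds count exactly solved subproblems. They do not measure the work inside a subproblem, which also depends on the norm, and they do not cover the tangent parameter sequence. We have made no attempt to optimize the absolute constants.

## REFERENCES

[1] Abdalla, P., Paouris, G. and Vershynin, R., "On the geometry of Gaussian mean shift detection", arXiv:2611.14264 (2026).

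[2] Ball, K., "The reverse isoperimetric problem for Gaussian measure", *Discrete Comput. Geom.*, Vol. 10 (1993), pp. 411-420.

[3] Birnbaum, A., "Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests", *Ann. Math. Statist.*, Vol. 26 (1955), pp. 21-36.

[4] Dunagan, J., Spielman, D.A. and Teng, S.-H., "Smoothed analysis of interior-point algorithms: condition number", arXiv:cs/0302011 (2003).

[5] Friedlander, M.P., Kubal, S., Plan, Y. and Scott, M.S., "Average-case thresholds for exact regularization of linear programs", arXiv:2510.13083 (2025).

[6] Han, S.-P. and Mangasarian, O.L., "Exact penalty functions in nonlinear programming", *Math. Programming*, Vol. 17 (1979), pp. 251-269.

[7] Ingster, Yu.I. and Suslina, I.A., "Nonparametric Goodness-of-Fit Testing Under Gaussian Models", Lecture Notes in Statistics, Vol. 169, Springer (2003).

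[8] Keller, J.B., "On solutions of $\Delta u=f(u)$", *Comm. Pure Appl. Math.*, Vol. 10 (1957), pp. 503-510.

[9] Li, C.T. and El Gamal, A., "Strong functional representation lemma and applications to coding theorems", *IEEE Trans. Inform. Theory*, Vol. 64 (2018), pp. 6967-6978.

[10] Morrison, D.D., "Optimization by least squares", *SIAM J. Numer. Anal.*, Vol. 5 (1968), pp. 83-88.

[11] Nadimpalli, S. and Pascale, C., "On the maximal Gaussian perimeter of convex sets, revisited", arXiv:2508.20079 (2025).

[12] Nazarov, F., "On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure", *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., Vol. 1807, Springer (2003), pp. 169-187.

[13] Okamoto, Y. and Ong, S.-H., "The Successive Unconstrained Least-Squares Estimation Technique (SULSET)", The University of Tokyo.

[14] Osserman, R., "On the inequality $\Delta u\ge f(u)$", *Pacific J. Math.*, Vol. 7 (1957), pp. 1641-1647.

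[15] Prékopa, A., "On logarithmic concave measures and functions", *Acta Sci. Math. (Szeged)*, Vol. 34 (1973), pp. 335-343.

[16] Raič, M., "A multivariate Berry–Esseen theorem with explicit constants", *Bernoulli*, Vol. 25 (2019), pp. 2824-2853.

[17] Rockafellar, R.T., "Convex Analysis", Princeton University Press (1970).

[18] Wei, Y., Wainwright, M.J. and Guntuboyina, A., "The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii", *Ann. Statist.*, Vol. 47 (2019), pp. 994-1024.

[19] Zhilova, M., "Sharp and explicit Berry–Esseen inequalities over convex sets", arXiv:2611.13106 (2026).
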